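\documentclass[12pt]{amsart}
\usepackage{amssymb,amsthm,amsmath,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{{\mathbf R}}
\newcommand{\E}{{\mathbf E}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\cA}{{\mathcal A}}
\newcommand{\cI}{{\mathcal I}}
\newcommand{\cL}{{\mathcal L}}
\newcommand{\eps}{\varepsilon}
\newcommand{\p}{\partial}
\newcommand{\noin}{\noindent}
\newcommand{\QED}{{\hfill QED}\medskip}
\renewcommand{\phi}{\varphi}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Ent}{Ent}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\spt}{spt}
\DeclareMathOperator{\conv}{conv}

\begin{document}

\title[Isodiametric variance bounds beyond the simplex]
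{Isodiametric variance bounds beyond the simplex, and Jung's theorem with a random center}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A probability measure on $\R^n$ whose support has diameter at most one has variance $(1-\eps)/2$ with $\eps\ge 1/(n+1)$, and only the regular simplex gives equality. We prove that the maximal correlation $w$ of any such measure with a standard Gaussian vector satisfies $w^2\le n\eps\log(e^2/\eps)$. Hypersimplices show that this is asymptotically sharp as $\eps\to0$, constant included. The proof combines optimal transport with a reverse hypercontractive inequality for matrix-valued functions.

A stability theorem follows which is uniform in the dimension. For fixed $\delta\le1/2$ and small $\eps$, all but a fixed fraction of the mass lies in $\exp O(n\eps\log(1/\eps))$ balls of radius $\delta$, and the order of the exponent is optimal. We also show that the center of Jung's enclosing ball, suitably chosen, can be moved a small distance $s$ at random while the expected squared radius stays below $\frac12+(4+o(1))s^2\log(1/s)$. The constant $4$ is optimal in high dimensions. Finally, the supremum over all dimensions of the variance of a convex body of unit diameter lies between $3/\pi^2$ and $5/16$.
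\end{abstract}

\maketitle

\noindent\emph{MSC2020 Classification 52A40, 52A23, 49Q22, 60E15, 52C17}

\section{Introduction}

The subject of this article is the structure of measures which nearly maximize the variance under a diameter constraint. Let $\mu$ be a Borel probability measure on $\R^n$ with $\diam[\spt\mu]\le1$. Define its \emph{deficit} by
\begin{equation}\label{deficit}
\eps(\mu):=1-2\Var(\mu)=\iint\big(1-|x-y|^2\big)\,d\mu(x)\,d\mu(y),
\end{equation}
where $\Var(\mu)$ is the mean squared distance to the barycenter. Then
\begin{equation}\label{LM}
\eps(\mu)\ge\frac1{n+1}.
\end{equation}
For $n=1$ this is Popoviciu's inequality, and for finite configurations it goes back to Witsenhausen \cite{Wi}. Lim and McCann \cite{LM} proved that equality holds only for the uniform measure on the vertices of a unit simplex, and showed that the bound is dual to Jung's theorem \cite{Ju}. They used it to explain why particles with strong attraction and mild repulsion condense onto $n+1$ points \cite{LM2}.

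We ask how much of this condensation survives when the deficit is merely small. Stability estimates such as Schneider's \cite{Sc} conclude that a near optimizer is close to a simplex, but their tolerance must shrink with the dimension: the edge midpoints of a simplex, rescaled to unit diameter, already have deficit $2/(n+1)$. If $\eps=10^{-6}$ and $n$ is large, there is no single shape to be close to. What we shall bound instead is how widely the measure can be dispersed.

Throughout, $G$ denotes a standard Gaussian vector in $\R^n$ and $\gamma$ its law. The \emph{Gaussian width} of a measure is
\[
w(\mu):=\sup\{\E[X\cdot G]\ :\ X\text{ has law }\mu\},
\]
the supremum being over all couplings. Maximizing $w(\mu)$ over measures on a compact set $K$ gives the usual width $\E\max_{x\in K}x\cdot G$. Pairing $G$ with $-G$ shows that $w(\mu)\le\sqrt n/2$ under our diameter constraint. The uniform measure on a sphere nearly attains this value, whereas the simplex has width about $\sqrt{\log n}$. Our main result covers the range in between.

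\begin{theorem}[Large variance forces small width]\label{T:width}
If a probability measure $\mu$ on $\R^n$ has $\diam[\spt\mu]\le1$ and deficit $\eps$, then
\begin{equation}\label{main}
w(\mu)^2\le n\eps\log\frac{e^2}{\eps}.
\end{equation}
\end{theorem}

Read as a variance bound, \eqref{main} says that $\omega:=w(\mu)^2/n$ satisfies
\[
\Var(\mu)\le\frac12-\Big(\frac12-o(1)\Big)\frac{\omega}{\log(1/\omega)}\qquad\text{as }\omega\to0,
\]
uniformly in $n$. The simplex is the first member of a family of asymptotic extremals.

\begin{example}[Hypersimplices]\label{E:hyper}
For $1\le k\le n$ let $\mu_{n,k}$ be the law of $\one_S/\sqrt{2k}$, where $S$ is a uniformly random $k$-element subset of $\{0,\dots,n\}$. It lives on a hyperplane, which we identify with $\R^n$. Its support has diameter at most one, and its deficit is $\eps=k/(n+1)$.

Take $S$ to be the positions of the $k$ largest of $n+1$ independent standard normal variables $g_i$. Splitting the indices into $k$ blocks gives
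\[
w(\mu_{n,k})^2\ge\frac k2\Big(\E\max_{1\le i\le\lfloor1/\eps\rfloor}g_i\Big)^2\ge(1-o(1))\,n\eps\log\frac1\eps
\]
as $\eps\to0$. Thus \eqref{main} is asymptotically an equality whenever $k=o(n)$.
\end{example}

Small width implies condensation in a literal sense.

\begin{theorem}[Near maximizers condense]\label{T:balls}
Let $\mu$ be a probability measure on $\R^n$ with $\diam[\spt\mu]\le1$ and deficit at most $\eps$. Let $\delta>0$, and for $0<u\le1$ set
\[
h_n(u):=\Big(4+\sqrt{nu\log(41/u)}\Big)^2.
\]
(a) If $u:=\eps/(2\delta^2)\le1$, some closed ball of radius $\delta$ has mass at least $e^{-h_n(u)}$.

\noin(b) If $0<p<1$ and $u:=\eps/(2p^2\delta^2)\le1$, then $\lceil e^{h_n(u)}\log(1/p)\rceil$ such balls suffice to cover mass $1-p$.

\noin(c) The exponent in (a) is optimal within a factor $4+o(1)$. Namely, if $\delta\le1/2$, $u=\eps/(2\delta^2)\to0$ and $n\eps\to\infty$, there are measures as above which give every ball of radius $\delta$ mass at most $\exp[-(\frac14-o(1))h_n(u)]$.
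\end{theorem}

In particular, a deficit of order $1/n$ confines most of the mass to polynomially many small balls. Any deficit tending to zero confines it to subexponentially many.

\begin{remark}[Earlier bounds]
For $\delta\le1/2$, every set of unit diameter can be covered by $(\frac1{4\delta^2}+\frac12+o(1))^{n/2}$ balls of radius $\delta$; see Bourgain and Lindenstrauss \cite{BL} and the discussion in \cite{BVR}. Exponentially many balls are needed in general \cite{BL,ABP}. These bounds do not improve as the variance increases. Conversely, Theorem \ref{T:balls} does not improve them for arbitrary sets.

Fathi's transport form of the Blaschke--Santal\'o inequality \cite{Fa} bounds the differential entropy of $\mu$ in terms of its deficit. It gives no information about singular measures such as $\mu_{n,k}$.
\end{remark}

\subsection{Enclosing balls with random centers}\ \\

Jung's theorem places a set of unit diameter in a ball whose squared radius is less than $1/2$. If the center is moved a distance $s$ in the worst direction, the radius must grow by $s$. For a random direction, one can pair opposite displacements as in Schramm's work on bodies of constant width \cite{Sch}. This bounds the expected squared radius by $\frac12+s+s^2$, which is still linear in $s$. The dual form of Theorem \ref{T:width} shows that the true cost is nearly quadratic.

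\begin{theorem}[Jung's theorem with a random center]\label{T:Jung}
Let $K\subset\R^n$ be non-empty and compact with $\diam K\le1$, and let $0<s\le1$. Then there is $z\in\R^n$ such that
\[
\E\max_{x\in K}\Big|x-z-\frac{s}{\sqrt n}G\Big|^2\le\frac12+s^2\Big(4\log\frac1s+5\Big).
\]
If $s\to0$ and $n\ge s^{-2}$, there are such sets $K$ for which the left side is at least $\frac12+(4-o(1))s^2\log(1/s)$ for every $z$.
\end{theorem}

There is a counterpart for subsets of the sphere of geodesic diameter at most $\pi/2$. Their dual cones include all self-dual cones. We show that, to leading order, none of these cones is worse than the orthant at accommodating a translated Gaussian.

\begin{theorem}[The orthant is asymptotically extremal]\label{T:cone}
Let $K\subset\R^n$ be a non-empty compact set of unit vectors with pairwise non-negative inner products. Then some $y\in\R^n$ with $|y|^2=2n\log(e^2n)$ satisfies
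\begin{equation}\label{cone}
\E\min_{x\in K}x\cdot(y+G)\ge0.
\end{equation}
If $K$ is an orthonormal basis, \eqref{cone} forces $|y|^2\ge(2-o(1))n\log n$.
\end{theorem}

Inscribing a ball in the dual cone by the spherical version of Jung's theorem would give only $|y|^2\le n^2$.

\subsection{Epilog}\ \\

The extremals above are discrete. If $\mu$ is instead uniform on a convex body, the natural candidate to maximize the variance is the ball, for which $\Var(\mu)=\frac n{4(n+2)}<\frac14$. The coupling behind Theorem \ref{T:width} shows that convex bodies do stay away from the value $1/2$. Rotational symmetry is nevertheless broken in high dimensions.

\begin{theorem}[Convex bodies and log-concave measures]\label{T:logconcave}
Every log-concave probability measure on $\R^n$ with $\diam[\spt\mu]\le1$ satisfies $\Var(\mu)\le5/16=0.3125$. As $n\to\infty$ there are convex bodies of unit diameter whose uniform measures have variance at least $3/\pi^2-o(1)=0.3039\ldots-o(1)$.
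\end{theorem}

We expect $3/\pi^2$ to be the exact supremum, but have not proved this. Nor have we closed the factor $4$ in Theorem \ref{T:balls}.

\subsection{Plan of the paper:}\ \\

Section \ref{S:matrix} proves a reverse hypercontractive inequality for fields of positive semidefinite matrices. Section \ref{S:width} applies it to the derivative of an optimal transport map to obtain Theorem \ref{T:width}, and then deduces Theorems \ref{T:Jung} and \ref{T:cone} by duality. Section \ref{S:balls} passes from width to condensation, and Section \ref{S:lc} treats log-concave measures.

\section{Reverse hypercontractivity for matrix-valued functions}\label{S:matrix}

For $\rho\in[-1,1]$ let $T_\rho f(x):=\E f(\rho x+\sqrt{1-\rho^2}\,G)$. This operator multiplies Hermite polynomials of degree $k$ by $\rho^k$. The semigroup $P_t:=T_{e^{-t}}$ has generator $\cL=\Delta-x\cdot\nabla$. These operators act entrywise on vectors and matrices, and we abbreviate $\E f(G)$ to $\E f$.

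Our goal in this section is the following estimate.

\begin{proposition}[Negative correlation cannot separate positive matrices]\label{P:reverse}
Let $H\in L^2(\gamma)$ take values in the symmetric positive semidefinite $n\times n$ matrices, with $\tau:=\E\tr H>0$. Then for $0<r<1$,
\[
\E\tr(H\,T_{-r}H)\ge\frac{\tau^2}n\exp\Big(-\frac{2r}{1-r}\log\frac{n\,\E\tr H^2}{\tau^2}\Big).
\]
\end{proposition}

For scalar functions this follows from Borell's reverse hypercontractivity \cite{Bo}. Beigi, Datta and Rouz\'e \cite{BDR} developed quantum versions of Borell's theorem. We give a direct proof of the form we need, in which $\E H$ need not be a multiple of the identity.

Write $D\log_A$ and $D^2\log_A$ for the first two derivatives of the matrix logarithm at $A$. We use four classical facts about positive definite matrices $A,B$ and symmetric matrices $M$; see \cite{Lieb,Lin,Carlen}.
\begin{enumerate}
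\item[(i)] The relative entropy $\tr A(\log A-\log B)$ is jointly convex in $(A,B)$.
\item[(ii)] The expression
\[
\tr(M\,D\log_A[M])=\int_0^\infty\tr\big(M(A+u)^{-1}M(A+u)^{-1}\big)\,du
\]
is jointly convex in $(A,M)$.
\item[(iii)] (Golden--Thompson) $\tr AB\ge\tr e^{\log A+\log B}$.
\item[(iv)] (Gibbs) $\log\tr e^M\ge\tr A(M-\log A)$ if $\tr A=1$.
\end{enumerate}

Call $H$ \emph{regular} if it is smooth, has bounded derivatives of all orders, and satisfies $cI\le H\le c^{-1}I$ for some $c>0$. The next lemma runs the semigroup at two different speeds, a device familiar from scalar Harnack and transport inequalities \cite{BGL}. The decay of matrix Fisher information used in its proof is also known \cite{LJL}.

\begin{lemma}[Entropy controls reversed entropy after smoothing]\label{L:entropy}
Let $H$ be regular. Set $S:=\E H$ and $\Ent H:=\E\tr H\log H-\tr S\log S$. Then for $0<r<1$,
\[
\E\tr\big(S\log T_{\sqrt r}H\big)\ge\tr S\log S-\frac r{1-r}\Ent H.
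\]
\end{lemma}

\noin{\bf Proof.}
For $a,b\ge0$ put $A=P_aH$ and $B=P_bH$, and write $A_k,B_k$ for their partial derivatives in $x_k$. Define
\begin{align*}
\cI(a)&:=\sum_k\E\tr\big(A_k\,D\log_A[A_k]\big),\\
C(a,b)&:=\sum_k\E\tr\big(A_k\,D\log_B[B_k]\big),\\
Q(a,b)&:=-\sum_k\E\tr\big(A\,D^2\log_B[B_k,B_k]\big).
\end{align*}
Gaussian integration by parts gives $\frac d{da}\E\tr A\log A=-\cI(a)$, so
\[
\int_0^\infty\cI(a)\,da=\Ent H.
\]
Since $\p_kP_tA=e^{-t}P_tA_k$, fact (ii) and Jensen's inequality give $\cI(a+t)\le e^{-2t}\cI(a)$. Thus $e^{2a}\cI(a)$ is non-increasing.

Now let $\Theta(a,b):=\E\tr(A\log B)$. The chain rule reads
\[
\cL\log B=D\log_B[\cL B]+\sum_kD^2\log_B[B_k,B_k].
\]
Integrating by parts therefore yields
\[
\p_a\Theta=-C,\qquad\p_b\Theta=-C+Q.
\]
By (i), the second derivative of relative entropy at $(A,B)$ in the direction $(\lambda A_k,B_k)$ is non-negative. Summing over $k$ and integrating gives
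\begin{equation}\label{quadratic}
\lambda^2\cI-2\lambda C+Q\ge0\qquad\text{for all }\lambda\in\R.
\end{equation}

Define $b_*$ by $e^{-2b_*}=r$, and follow the path $a=a(b)$ given by
\[
e^{-a}=\frac{\sinh(b_*-b)}{\sinh b_*},\qquad0\le b<b_*.
\]
It runs from $(0,0)$ to $(\infty,b_*)$, with $a'=\coth(b_*-b)>1$. Taking $2\lambda=1+a'$ in \eqref{quadratic} shows
\[
\frac d{db}\Theta(a(b),b)=-(1+a')C+Q\ge-\frac{(1+a')^2}4\,\cI(a).
\]
Integrating, and changing variables from $b$ to $a$, we obtain
\begin{equation}\label{path}
\E\tr\big(S\log T_{\sqrt r}H\big)\ge\E\tr H\log H-\int_0^\infty\kappa(a)\cI(a)\,da,
\end{equation}
where $\kappa:=(1+a')^2/(4a')$.

The weight $\kappa$ increases along the path, while $e^{2a}\cI(a)$ does not. Chebyshev's integral inequality for the probability measure $2e^{-2a}da$ thus bounds the last integral by $\Ent H$ times
\[
\int_0^\infty2\kappa e^{-2a}da=\int_0^{b_*}\frac{(1+a')^2}2e^{-2a}db=\int_0^{b_*}\frac{e^{2(b_*-b)}}{2\sinh^2b_*}\,db=\frac1{1-r}.
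\]
Inserting this into \eqref{path} proves the lemma.
\QED

\noin{\bf Proof of Proposition \ref{P:reverse}.}
Both sides are continuous in $H\in L^2(\gamma)$. Truncating $H$, applying $P_t$ for small $t$ and adding a small multiple of $I$, we may assume $H$ is regular.

Let $L:=\log(n\,\E\tr H^2/\tau^2)$. Jensen's inequality applied to eigenvalues gives
\[
\E\tr H\log H\le\tau\log\frac{\E\tr H^2}\tau,\qquad\tr S\log S\ge\tau\log\frac\tau n,
\]
so $\Ent H\le\tau L$.

Put $B=T_{\sqrt r}H$ and $\sigma=S/\tau$. Then $\E\tr(H\,T_{-r}H)=\E\tr B(G)B(-G)$. Using in turn the concavity of the logarithm, (iii), (iv) and Lemma \ref{L:entropy},
\begin{align*}
\log\E\tr B(G)B(-G)&\ge\E\tr\sigma\big(\log B(G)+\log B(-G)-\log\sigma\big)\\
&\ge2\tr\sigma\log S-\tr\sigma\log\sigma-\frac{2r}{1-r}L\\
&=2\log\tau+\tr\sigma\log\sigma-\frac{2r}{1-r}L.
\end{align*}
Since $\tr\sigma\log\sigma\ge-\log n$, the proposition follows.
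\QED

\section{Isodiametric bounds on the Gaussian width}\label{S:width}

We apply the notations $\Var$ and $w$ to random vectors through their laws. For a square integrable random vector $X$, define its \emph{antithetic covariance} by
\[
\cA(X):=\sup\big\{-\E[(X-\E X)\cdot(X'-\E X)]\ :\ X'\text{ has the law of }X\big\},
\]
again over all couplings. If the law of $X$ has support of diameter at most one and deficit $\eps$, every such coupling has $\E|X-X'|^2\le1$. Expanding the square gives
\begin{equation}\label{antithetic}
\cA(X)\le\eps/2.
\end{equation}

To bound $\cA$ from below we write $X=F(G)$, with $F$ the gradient of a convex function, and couple it with $F(-G)$. We then differentiate along a Gaussian interpolation and bound the derivative by reverse hypercontractivity. For increasing scalar functions this is the argument of Keller, Mossel and Sen \cite{KMS} for a variant of Talagrand's correlation inequality \cite{Ta}. Proposition \ref{P:reverse} lets us run it with positivity of the matrix $DF$ in place of coordinatewise monotonicity.

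\begin{proposition}[Width versus antithetic covariance]\label{P:width}
Let $X$ be a random vector in $\R^n$ with $\cA(X)\le\alpha$ and $\Var(X)\le v$, where $0<\alpha\le v<\infty$. Then
\[
w(X)^2\le2n\alpha\log\frac{e^2v}\alpha.
\]
\end{proposition}

\noin{\bf Proof.}
Assume $w:=w(X)>0$. By the theorem of Brenier and McCann \cite{Br,Mc}, there is a convex $\phi:\R^n\to\R$ whose gradient $F$ maps $\gamma$ to the law of $X$ and satisfies $\E[F(G)\cdot G]=w$. Let $c_k$ be the squared $L^2(\gamma)$ norm of the degree $k$ Hermite component of $F$, and set
\[
f(\rho):=\sum_{k\ge1}c_k\rho^k,\qquad-1\le\rho\le1.
\]
Then $f(0)=0$ and $f(1)=\Var(X)\le v$. The coupling $(F(G),F(-G))$ shows $-f(-1)\le\alpha$.

Fix $0<t<1$ and let $H:=D(T_{\sqrt t}F)$. The Gaussian Poincar\'e inequality gives $\phi\in L^2(\gamma)$, and $H$ is the Hessian of the smooth convex function $t^{-1/2}T_{\sqrt t}\phi$. So $H$ is symmetric and positive semidefinite. Integration by parts and the Hermite expansion give
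\[
\E\tr H=\sqrt t\,w,\qquad\E\tr(H\,T_\rho H)=tf'(t\rho)\quad(-1\le\rho\le1).
\]
The trace of a product of two positive semidefinite matrices is non-negative, and $t$ is arbitrary. Hence $f'\ge0$ on $(-1,1)$. Convexity of $f$ on $[0,1]$ also gives $(1-t)f'(t)\le v$.

Set $\ell:=\log(nv/w^2)$, which is non-negative by Cauchy--Schwarz, and set $L:=\ell-\log(1-t)$. Proposition \ref{P:reverse} now reads
\[
f'(-tr)\ge\frac{w^2}n\exp\Big(-\frac{2r}{1-r}L\Big),\qquad0<r<1.
\]
Substituting $q=r/(1-r)$ and using $1+q\le e^q$, we find
\[
\alpha\ge\int_0^1tf'(-tr)\,dr\ge\frac{tw^2}n\int_0^\infty\frac{e^{-2Lq}}{(1+q)^2}\,dq\ge\frac{tw^2}{2n(L+1)}.
\]

Choose $t=(\ell+1)/(\ell+2)$ and write $y:=w^2/(2n\alpha)$. Since $\ell+2\le2^{\ell+1}$,
\begin{equation}\label{ybound}
y\le\ell+2+\frac{\ell+2}{\ell+1}\log(\ell+2)\le\ell+2+\log\big(2(\ell+2)\big).
\end{equation}
We must show that $y$ is at most
\[
\beta:=\log(e^2v/\alpha)=\ell+2+\log(2y).
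\]
If $y\ge\ell+2$, this follows from \eqref{ybound}. If $1/2\le y<\ell+2$, it follows from the second expression for $\beta$. If $y<1/2$, it follows from $\beta\ge2$.
\QED

\noin{\bf Proof of Theorem \ref{T:width}.}
By \eqref{antithetic}, Proposition \ref{P:width} applies with $\alpha=\eps/2$ and $v=1/2$.
\QED

\subsection{From measures to enclosing balls}\ \\

As in \cite{LM}, the optimal center turns out to be the barycenter of a measure on the farthest points.

\medskip\noin{\bf Proof of Theorem \ref{T:Jung}.}
Put $\sigma=s/\sqrt n$. Replacing $G$ by $-G$, we must bound the minimum of
\[
\Phi(z):=\E\max_{x\in K}|x-z+\sigma G|^2.
\]
The function $y\mapsto\max_{x\in K}|x-y|^2$ is convex and grows quadratically. At almost every $y$ the maximizer $x(y)$ is unique and the gradient is $2(y-x(y))$. Thus $\Phi$ is differentiable and attains its minimum at some $z$.

The equation $\nabla\Phi(z)=0$ says that $X:=x(z-\sigma G)$ has mean $z$. If $\eps$ is the deficit of its law, Theorem \ref{T:width} gives
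\[
\Phi(z)=\Var(X)+2\sigma\E[X\cdot G]+s^2\le\frac12+s^2+2s\sqrt{\eps\log(e^2/\eps)}-\frac\eps2.
\]
We claim that the last two terms sum to at most $2s^2\log(e^2/s^2)$. For $\eps\ge s^2$, the arithmetic-geometric mean inequality bounds their sum by $2s^2\log(e^2/\eps)$, which suffices. For $\eps<s^2$, use that $\eps\log(e^2/\eps)$ increases on $(0,1]$. This proves the upper bound.

Conversely, every probability measure $\mu$ on $K$ and every $z$ satisfy
\[
\Phi(z)\ge\Var(\mu)+2\sigma w(\mu).
\]
Let $\lambda=\log(1/s^2)$ and take $K=\spt\mu_{n,k}$ with $k=\lceil4s^2\lambda(n+1)\rceil$. Since $ns^2\ge1$, the deficit of $\mu_{n,k}$ is $(4+o(1))s^2\lambda$. Example \ref{E:hyper} then gives $w(\mu_{n,k})\ge(2-o(1))s\lambda\sqrt n$. Hence $\Phi(z)\ge\frac12+(2-o(1))s^2\lambda$, as required.
\QED

\noin{\bf Proof of Theorem \ref{T:cone}.}
Let $\Psi(y)$ denote the left side of \eqref{cone}. It is concave and differentiable, with $\nabla\Psi(y)=\E X$, where $X\in K$ is the almost surely unique minimizer of $x\cdot(y+G)$.

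If $X'$ is an independent copy of $X$, then $0\le X\cdot X'\le1$. Therefore
\[
\alpha:=|\E X|^2=\E[X\cdot X']\ge\E[(X\cdot X')^2]=\tr\big((\E[X\otimes X])^2\big)\ge\frac1n.
\]
In particular $\nabla\Psi$ never vanishes. A maximizer of $\Psi$ over the centered ball of radius $R:=\sqrt{2n\log(e^2n)}$ must thus have the form $y=R\,\E X/\sqrt\alpha$.

Non-negativity of inner products on $K$ gives $\cA(X)\le\alpha$. Proposition \ref{P:width} with $v=1$ now yields
\[
\Psi(y)=R\sqrt\alpha+\E[X\cdot G]\ge R\sqrt\alpha-\sqrt{2n\alpha\log(e^2/\alpha)}\ge0.
\]

For an orthonormal basis, $\Psi$ is also invariant under permutations of the coordinates. Averaging over these gives $\Psi(y)\le|y|/\sqrt n-\E\max_iG_i$, which proves the last assertion.
\QED

\section{Condensation of near maximizers}\label{S:balls}

We shall observe a sample of $\mu$ through diminishing Gaussian noise, as in Eldan's stochastic localization \cite{El}. Proposition \ref{P:width} will show that the accumulated estimation error is small. On the other hand, this error must be large if no ball carries much mass. The link between Gaussian widths and estimation errors is a form of Sudakov minoration; compare \cite{Za}.

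Let $X$ have a compactly supported law $\mu$, let $B_t$ be an independent Brownian motion in $\R^n$, and put $Y_t:=tX+B_t$. Given $(Y_s)_{s\le t}$, the conditional law of $X$ has density
\[
p_t(x)=\frac{\exp(x\cdot Y_t-t|x|^2/2)}{\int\exp(y\cdot Y_t-t|y|^2/2)\,d\mu(y)}
\]
with respect to $\mu$. Let $a_t$ be the barycenter of this conditional law, and set
\[
m(t):=\E|X-a_t|^2.
\]
The innovation process
\[
W_t:=Y_t-\int_0^ta_s\,ds=B_t+\int_0^t(X-a_s)\,ds
\]
is a Brownian motion in the filtration of $Y$ \cite{FKK}. It\^o's formula gives
\begin{equation}\label{loglik}
\log p_t(X)=\frac12\int_0^t|X-a_s|^2ds+\int_0^t(X-a_s)\cdot dB_s.
\end{equation}

\begin{lemma}[Small antithetic covariance limits the error]\label{L:upper}
If $\cA(X)\le\alpha$ and $u:=\alpha/\delta^2\in(0,1]$, then for every $T>0$,
\[
\int_0^Tm(t)\,dt\le\frac{\delta^2T}2+nu\log\frac{41}u.
\]
\end{lemma}

\noin{\bf Proof.}
For $s\le T$ set $J(s):=\int_s^Tm^2dt$ and $v(s):=\max\{m(s),2\delta^2\}$. We first claim that
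\begin{equation}\label{Jbound}
J(s)\le2n\alpha\log\frac{e^2v(s)}\alpha.
\end{equation}
We may assume $J(s)>0$. Then $\widetilde G:=J(s)^{-1/2}\int_s^Tm\,dW$ is a standard Gaussian vector independent of $a_s$. Since $\E[X\cdot(X-a_t)]=m(t)$, we have $\E[X\cdot\widetilde G]=\sqrt{J(s)}$. So the vector $Z:=\E[X\mid\widetilde G]$ satisfies $w(Z)^2\ge J(s)$. Also $Z-\E Z=\E[X-a_s\mid\widetilde G]$, whence $\Var(Z)\le m(s)$.

Finally, $\cA(Z)\le\cA(X)$. Indeed, given a coupling $(Z_1,Z_2)$ of two copies of $Z$, draw $X_1$ and $X_2$ conditionally independently, with $X_i$ following the law of $X$ given $Z=Z_i$. Because $\E[X\mid Z]=Z$, the pairs $(X_1,X_2)$ and $(Z_1,Z_2)$ have the same cross-covariance. Thus \eqref{Jbound} is Proposition \ref{P:width} applied to $Z$.

Next, $m\le\delta^2/2+m^2/v$. This is obvious when $v=m$, and is the arithmetic-geometric mean inequality when $v=2\delta^2$. Using \eqref{Jbound} to bound $v$ from below, together with $J'=-m^2$, we get
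\[
\int_0^T\frac{m^2}v\,ds\le\int_0^\infty\frac{dJ}{\max\{2\delta^2,\ \alpha e^{J/(2n\alpha)-2}\}}=nu\log\frac{2e^3}u.
\]
The lemma follows since $2e^3<41$.
\QED

\begin{lemma}[Dispersed measures are hard to estimate]\label{L:lower}
Let $q$ be the largest mass which $\mu$ gives to a closed ball of radius $\delta$. Define $g>0$ by $ge^g=1/q$, and set $T:=2g/\delta^2$. Then
\[
\frac12\int_0^Tm(t)\,dt\ge g-\sqrt{2g}-1.
\]
\end{lemma}

\noin{\bf Proof.}
Let $\theta$ be the minimum of $T$ and the first time at which $\log p_t(X)=g$. It is a stopping time for the filtration generated by $X$ and $B$. Denote by $\Lambda$ and $M$ the two terms on the right of \eqref{loglik} at time $\theta$. Then $\E M=0$ and $\Lambda+M\le g$, so
\[
\E M^2=2\E\Lambda\le2g.
\]

Let $U$ be the amount of time in $[0,\theta]$ during which $|X-a_t|\le\delta$. Conditioning on $(Y_s)_{s\le t}$ shows that
\[
{\mathbf P}\big(|X-a_t|\le\delta\text{ and }p_t(X)\le e^g\big)\le e^gq=1/g.
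\]
Hence $\E U\le T/g=2/\delta^2$.

If $\theta<T$, then $\Lambda=g-M$. If $\theta=T$, then $\Lambda\ge\delta^2(T-U)/2=g-\delta^2U/2$. In both cases $\Lambda\ge g-|M|-\delta^2U/2$. Taking expectations and noting that $2\E\Lambda\le\int_0^Tm\,dt$ completes the proof.
\QED

\noin{\bf Proof of Theorem \ref{T:balls}.} {\bf (a)}
Put $N:=nu\log(41/u)$. By \eqref{antithetic} we may take $\alpha=\eps/2$ in Lemma \ref{L:upper}. Comparison with Lemma \ref{L:lower} gives
\[
2g-2\sqrt{2g}-2\le g+N,
\]
that is, $(\sqrt g-\sqrt2)^2\le N+4$. Hence $\sqrt g\le\sqrt N+2+\sqrt2$, and
\[
\log\frac1q=g+\log g\le\Big(\sqrt g+\frac12\Big)^2\le(\sqrt N+4)^2.
\]

\noin{\bf (b)}
Choose the balls one at a time. Suppose the set not yet covered has mass at least $p$. The integrand in \eqref{deficit} is non-negative, so the normalized restriction of $\mu$ to this set has deficit at most $\eps/p^2$. By (a), one more ball covers a fraction at least $e^{-h_n(u)}$ of the remaining mass. After the stated number of steps, mass at most $p$ remains.

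\smallskip
\noin{\bf (c)}
Set $b:=4\delta^2\le1$, $n_1:=\lceil\sqrt{n/\eps}\,\rceil$ and $n_2:=n-n_1$. Since $n\eps\to\infty$, we have $n_2\sim n$ and $1/n_1=o(\eps)$. Let $\mu$ be the law of
\[
\frac1{\sqrt2}\Big(\sqrt{1-b}\;\one_{\{i\}},\ \sqrt{b/k}\;\one_S\Big)\in\R^{n_1}\times\R^{n_2},
\]
where the index $i$ and the $k$-element set $S$ are independent and uniform. These points have squared norm $1/2$ and non-negative coordinates, so their diameter is at most one. The deficit is $(1-b)/n_1+bk/n_2$. We can keep it below $\eps$ with $k\sim n\eps/b=nu/2$.

Consider a ball of radius $\delta$ which meets $\spt\mu$, and let $\mathcal S$ be the family of sets $S$ occurring in it. Their indicator vectors lie in a ball of squared radius $2k\delta^2/b=k/2$. Let $q_j$ be the proportion of members of $\mathcal S$ which contain $j$. The coordinate variances $v_j:=q_j(1-q_j)$ then sum to at most $k/2$.

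The binary entropy of $q_j$ equals
\[
v_j\log\frac1{v_j}+q_j^2\log\frac1{q_j}+(1-q_j)^2\log\frac1{1-q_j}\le v_j\log\frac{e^2}{v_j}.
\]
The right side is concave and increasing in $v_j\in[0,1]$. Subadditivity of entropy therefore gives
\[
\log|\mathcal S|\le\frac k2\log\frac{2e^2n_2}k.
\]
As $\binom{n_2}k\ge(n_2/k)^k$, the ball has mass at most
\[
\exp\Big(-\frac k2\log\frac{n_2}{2e^2k}\Big)=\exp\Big(-\Big(\frac14-o(1)\Big)nu\log\frac1u\Big).
\]
Since $u\to0$ and $nu\to\infty$, we have $h_n(u)\sim nu\log(1/u)$, and (c) follows.
\QED

\section{Isodiametric variance bounds under log-concavity}\label{S:lc}

When $\mu$ is log-concave, the map $F$ of Section \ref{S:width} is dominated by its linear part. To see this we differentiate the Monge--Amp\`ere equation twice and use the symmetry of third derivatives. The method comes from work of Kolesnikov \cite{Ko} and Klartag \cite{Kl}, and the symmetrization is modelled on its use for moment maps by Chen and Klartag \cite{CK}. We include the following lemma for completeness and claim no priority for it.

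\begin{lemma}[Third derivatives of the transport potential]\label{L:third}
Let $d\mu=e^{-V}dx$ be a probability measure with $V$ smooth and $cI\le D^2V\le c^{-1}I$ for some $c>0$. If $\phi$ is convex and $\nabla\phi$ maps $\gamma$ to $\mu$, then, in Hilbert--Schmidt norms,
\[
3\,\E|D^3\phi|^2\le\E|D^2\phi|^2.
\]
\end{lemma}

\noin{\bf Proof.}
The potential $\phi$ is smooth \cite{CF}. By Caffarelli's contraction theorem \cite{Ca}, applied to $\nabla\phi$ and its inverse, both $H:=D^2\phi$ and $H^{-1}=(H^{kl})$ are bounded. They satisfy
\[
\log\det H=V(\nabla\phi)-|x|^2/2+\text{const}.
\]

Differentiating this equation once shows that the operator
\[
\cL_\phi:=\sum_{k,l}H^{kl}\p_k\p_l-\sum_k(\p_kV)(\nabla\phi)\,\p_k
\]
can be written as $\cL_\phi\psi=e^{|x|^2/2}\,\mathrm{div}(e^{-|x|^2/2}H^{-1}\nabla\psi)$. Differentiating twice gives
\[
\cL_\phi H_{ij}=\tr\big(H^{-1}(\p_iH)H^{-1}(\p_jH)\big)+\big(H\,D^2V(\nabla\phi)\,H\big)_{ij}-\delta_{ij}.
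\]

Take $\psi=\frac13\tr H^3$. At a given point, choose coordinates in which $H$ is diagonal with entries $\lambda_i$. Discarding the non-negative term containing $D^2V$ leaves
\[
\cL_\phi\psi+|H|^2\ge\sum_{i,j,k}\phi_{ijk}^2\Big(\frac{\lambda_i^2}{\lambda_j\lambda_k}+\frac{2\lambda_i}{\lambda_k}\Big)\ge3|D^3\phi|^2.
\]
The last step averages over permutations of $(i,j,k)$ and uses the arithmetic-geometric mean inequality.

Integrate against $\chi^2d\gamma$, where $0\le\chi\le1$ is a compactly supported cutoff, equal to one on the ball of radius $R$, with $|\nabla\chi|\le1/R$. Since $|\nabla\psi|\le C|D^3\phi|$, the number $y_R:=\|\chi D^3\phi\|_{L^2(\gamma)}$ satisfies
\[
3y_R^2\le\E|H|^2+C'y_R/R.
\]
Letting $R\to\infty$ proves the lemma.
\QED

\noin{\bf Proof of Theorem \ref{T:logconcave}.}
Convolve $\mu$ with a Gaussian of covariance $\eta I$, multiply by $e^{-\eta|x|^2/2}$ and normalize. The resulting measure $\mu_\eta$ satisfies the hypotheses of Lemma \ref{L:third}. It converges to $\mu$ in the quadratic Wasserstein distance $W_2$ as $\eta\to0$.

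Let $F=\nabla\phi$ map $\gamma$ to $\mu_\eta$, and define the Hermite weights $c_k$ as in Section \ref{S:width}. The lemma says that $3\sum k(k-1)c_k\le\sum kc_k$. Hence
\[
c_1\ge\sum_{k\ge2}k(3k-4)c_k\ge4\sum_{k\ge2}c_k,
\]
so $c_1\ge\frac45\Var(\mu_\eta)$. The distance from $F(\pm G)$ to $\spt\mu$ has $L^2$ norm at most $W_2(\mu_\eta,\mu)$. Therefore
\[
\frac{16}5\Var(\mu_\eta)\le4c_1\le\E|F(G)-F(-G)|^2\le\big(1+2W_2(\mu_\eta,\mu)\big)^2.
\]
Letting $\eta\to0$ gives $\Var(\mu)\le5/16$.

For the examples, we trim a vanishing fraction of the volume from the simplex $\Delta:=\{x\in[0,\infty)^n:\sum x_i\le n\}$. Let $x^\uparrow$ denote the increasing rearrangement of $x$. Let $\xi\in\R^n$ be the vector whose $i$-th entry is the average of $-\log(1-t)$ over $[\frac{i-1}n,\frac in]$.

A uniform point of $\Delta$ can be written as
\[
X=\frac{n\,(E_1,\dots,E_n)}{E_0+\dots+E_n},
\]
with independent standard exponential variables $E_i$. By the law of large numbers, the empirical distribution of its coordinates converges in $W_2$ to the exponential law. Thus $|X^\uparrow-\xi|/\sqrt n\to0$ in probability. We can therefore choose $\eta_n\to0$ such that
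\[
A_n:=\{x\in\Delta:|x^\uparrow-\xi|\le\eta_n\sqrt n\}
\]
fills a fraction $1-o(1)$ of $\Delta$, and hence of $K_n:=\conv A_n\subset\Delta$.

Two permutations of $\xi$ are farthest apart when they are oppositely ordered. So
\[
\frac{(\diam K_n)^2}n\le\int_0^1\log^2\frac t{1-t}\,dt+o(1)=\frac{\pi^2}3+o(1).
\]
By symmetry, the centroid of $K_n$ is a multiple of $(1,\dots,1)$. The exponential law has variance one, so every point of $A_n$ is at distance at least $(1-o(1))\sqrt n$ from every such multiple. The uniform measure on $K_n$ thus has variance at least $(1-o(1))n$. Rescaling $K_n$ to unit diameter completes the proof.
\QED

\begin{thebibliography}{99}

\bibitem{ABP} A.~Arman, A.~Bondarenko and A.~Prymak. Convex bodies of constant width with exponential illumination number. \emph{Discrete Comput. Geom.} 74 (2025), 196--202.

\bibitem{BDR} S.~Beigi, N.~Datta and C.~Rouz\'e. Quantum reverse hypercontractivity: its tensorization and application to strong converses. \emph{Comm. Math. Phys.} 376 (2020).

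\bibitem{BVR} A.~I.~Bikeev, V.~A.~Voronov and A.~M.~Raigorodskii. Upper bounds for covering sets in $\ell_p^n$ by $\ell_p$-balls of prescribed diameter. arXiv:2611.35729.

\bibitem{BGL} S.~G.~Bobkov, I.~Gentil and M.~Ledoux. Hypercontractivity of Hamilton--Jacobi equations. \emph{J. Math. Pures Appl.} 80 (2001).

\bibitem{Bo} C.~Borell. Positivity improving operators and hypercontractivity. \emph{Math. Z.} 180 (1982).

\bibitem{BL} J.~Bourgain and J.~Lindenstrauss. On covering a set in $\R^N$ by balls of the same diameter. In \emph{Lecture Notes in Math.} 1469, Springer, 1991, 138--144.

\bibitem{Br} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.} 44 (1991).

\bibitem{Ca} L.~A.~Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.} 214 (2000).

\bibitem{Carlen} E.~Carlen. Trace inequalities and quantum entropy: an introductory course. \emph{Contemp. Math.} 529 (2010).

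\bibitem{CK} Y.~Chen and B.~Klartag. Digesting the proof of the sharp thin-shell inequality. Preprint, 2026.

\bibitem{CF} D.~Cordero-Erausquin and A.~Figalli. Regularity of monotone transport maps between unbounded domains. \emph{Discrete Contin. Dyn. Syst.} 39 (2019).

\bibitem{El} R.~Eldan. Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geom. Funct. Anal.} 23 (2013).

\bibitem{Fa} M.~Fathi. A sharp symmetrized form of Talagrand's transport-entropy inequality for the Gaussian measure. \emph{Electron. Commun. Probab.} 23 (2018).

\bibitem{FKK} M.~Fujisaki, G.~Kallianpur and H.~Kunita. Stochastic differential equations for the non linear filtering problem. \emph{Osaka J. Math.} 9 (1972).

\bibitem{Ju} H.~Jung. Ueber die kleinste Kugel, die eine r\"aumliche Figur einschliesst. \emph{J. Reine Angew. Math.} 123 (1901), 241--257.

\bibitem{KMS} N.~Keller, E.~Mossel and A.~Sen. Geometric influences II: correlation inequalities and noise sensitivity. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 50 (2014).

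\bibitem{Kl} B.~Klartag. Logarithmically-concave moment measures I. In \emph{Lecture Notes in Math.} 2116, Springer, 2014.

\bibitem{Ko} A.~V.~Kolesnikov. Hessian metrics, $CD(K,N)$-spaces, and optimal transportation of log-concave measures. \emph{Discrete Contin. Dyn. Syst.} 34 (2014).

\bibitem{LJL} H.~Li, M.~Junge and N.~LaRacuente. Graph H\"ormander systems. Preprint, 2020.

\bibitem{Lieb} E.~H.~Lieb. Convex trace functions and the Wigner--Yanase--Dyson conjecture. \emph{Adv. Math.} 11 (1973).

\bibitem{LM} T.~Lim and R.~J.~McCann. Geometrical bounds for the variance and recentered moments. arXiv:2001.11851.

\bibitem{LM2} T.~Lim and R.~J.~McCann. Isodiametry, variance, and regular simplices from particle interactions. \emph{Arch. Ration. Mech. Anal.} 241 (2021).

\bibitem{Lin} G.~Lindblad. Expectations and entropy inequalities for finite quantum systems. \emph{Comm. Math. Phys.} 39 (1974).

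\bibitem{Mc} R.~J.~McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.} 80 (1995).

\bibitem{Sc} R.~Schneider. Stability for some extremal properties of the simplex. \emph{J. Geom.} 96 (2009).

\bibitem{Sch} O.~Schramm. On the volume of sets having constant width. \emph{Israel J. Math.} 63 (1988).

\bibitem{Ta} M.~Talagrand. How much are increasing sets positively correlated? \emph{Combinatorica} 16 (1996).

\bibitem{Wi} H.~S.~Witsenhausen. On the maximum of the sum of squared distances under a diameter constraint. \emph{Amer. Math. Monthly} 81 (1974).

\bibitem{Za} I.~Zadik. A Bayesian proof and interpretation of Talagrand's majorizing measure theorem. Preprint, 2026.

\end{thebibliography}

\end{document}
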